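Claude

*Autonomous unpublished manuscript*

RESEARCH ARTICLE

# Moments of the kernel cross-variogram estimator: A short proof and a corrected constant

**Abstract.** We give a short, self-contained derivation of the bias and variance of the Nadaraya-Watson cross-variogram estimator of Cuevas, Porcu and Vallejos, at a nonzero lag and for random sites in a growing domain. One moment bound for the denominator replaces the five almost sure expansions of the original argument. The bias formula is proved over the whole original range of bandwidths, with two continuous derivatives of the cross-variogram instead of three. The published statement needs three amendments, each shown to be necessary by an example. The first variance constant must be halved. The mean must in general be conditioned on the estimator being defined. The integrability hypothesis does not identify the second variance constant, although a locally uniform version does. We also give a variance expansion that needs no integrability hypothesis. Consistency of the kernel codispersion coefficient follows under the original integrability hypotheses, when the variograms are continuous at the lag.

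**Keywords:** Cross-variogram; Codispersion coefficient; Nadaraya-Watson estimator; Moments of a ratio

**AMS Subject Classification:** 62H11; 62G05; 62G20

## 1. Introduction

When a random field is observed at irregular sites, its second order structure can be estimated by smoothing over pairs of sites. Hall et al. (1994) and Hall and Patil (1994) developed this idea for covariance functions. García-Soidán et al. (2004) and García-Soidán (2007) treated the semi-variogram. Under Poisson sampling, limit distributions were obtained by Guan et al. (2004), by Li et al. (2007) and, for an estimator with a nonrandom denominator, by Li et al. (2008).

Cuevas, Porcu and Vallejos (2013), hereafter CPV, extended the approach to the cross-variogram and to the codispersion coefficient of Matheron (1965); see also Vallejos et al. (2020, Chapter 6). Their main result, Theorem 3.1, expands the mean and variance of the kernel cross-variogram. Following García-Soidán (2007), they state almost sure expansions of five random sums and take expectations of ratios of these sums. To complete that route one must prove the five expansions and justify passing to expectations, although the denominator may be very small or zero.

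The purpose of this paper is to give a complete proof that avoids both tasks. We bound the moments of the denominator alone. An exact identity then reduces the variance to that of a U-statistic. For the bias, deleting two sites from the denominator makes the linear Taylor term an odd function, whose integral vanishes.

Several of the tools are known. Collomb (1977) and Doukhan and Lang (2009) control a ratio through higher moments of its denominator, and the latter authors exploit the fact that the ratio is a convex combination. Our variance step is a version of this idea, with conditioning on the sites taking the place of extra moments of the observations. The covariance identity for the mean of a ratio goes back to Hartley and Ross (1954), and the classification of pairs by their overlap to Hoeffding (1948). Counting connected configurations is standard for random geometric graphs (Penrose 2003). Everything we need from these methods is proved below.

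Section 2 shows that the published variance formula is false as printed. Section 3 states the corrected theorem and compares it with the original, and Section 4 concludes. The proofs are in Appendix A.

## 2. A motivating example

Let $X=Y$ be a centred stationary Gaussian process on the line, with covariance $c(t)=e^{-t^2}$ and semi-variogram $\gamma=1-c$. Observe it at $n$ independent uniform points of $[0,\lambda]$, where $\lambda=n^{3/4}$. Use the uniform kernel on $[-1,1]$ with bandwidth $h=n^{-3/4}$.

At a lag $k\ne0$, the estimator is the average of $\frac12\{X(s_i)-X(s_j)\}^2$ over the ordered pairs with $|s_i-s_j-k|\le h$. There are about $2n^2h/\lambda=2\sqrt n$ such pairs, and none occurs in both orders. Each term has variance close to $2\gamma(k)^2$, and most pairs lie far from one another. This suggests a variance asymptotic to $\gamma(k)^2/\sqrt n$.

Theorem 3.1 below proves that this value is correct. The formula in CPV gives $2\gamma(k)^2/\sqrt n$. The extra factor comes from counting the reversed pair $(j,i)$, which is appropriate when the weights depend only on distance, but not for a vector lag.

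## 3. Definitions and main results

Let $\{(X(s),Y(s)):s\in D\subset\mathbb R^d\}$ be a bivariate intrinsically stationary random field. Put
$$Z(s,t)=\{X(s)-X(t)\}\{Y(s)-Y(t)\},$$
so that the cross-variogram $\gamma=\gamma_{XY}$ satisfies $\mathbb E Z(s,t)=2\gamma(s-t)$. Fix a lag $k\neq0$. For sites $s_1,\dots,s_n$ and an ordered pair $e=(i,j)$ with $i\ne j$, write
$$u_e=\frac{k-(s_i-s_j)}{h},\qquad w_e=K(u_e),\qquad Z_e=Z(s_i,s_j),\qquad W=\sum_e w_e .$$
The estimator is
$$\breve\gamma_{XY}(k)=\frac{1}{2W}\sum_e w_eZ_e. \tag{1}$$
Pairs with $i=j$ are omitted because their weight is zero for small $h$. The estimator is defined on $\{W>0\}$, and $\mathbb E_+$ and $\operatorname{Var}_+$ denote mean and variance conditional on that event. Both average over the sites as well as the field.

The assumptions are labelled to match those of CPV.

- **(A1)–(A3)** The sites are $s_i=\lambda U_i$, where the $U_i$ are independent of each other and of the field. They have a common bounded density $f_0$ on a bounded set $D_0$ that contains a ball, and $\lambda D_0\subset D$ for every $\lambda=\lambda_n$.
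- **(A4)** The density $f_1$ of $U_1-U_2$ is Lipschitz near the origin.
- **(A5)** $K$ is an even, bounded, compactly supported probability density with covariance matrix $c_KI_d$.
- **(A6)** As $n\to\infty$, we have $h\to0$, $\lambda\to\infty$, $nh^d\to\infty$ and $\lambda^d/n\to0$.
- **(H1)** There is a continuous function $\psi$ such that, for all $t_1,\dots,t_4\in D$,
$$\operatorname{Cov}\{Z(t_1,t_2),Z(t_3,t_4)\}=\psi(t_1-t_2,\,t_1-t_3,\,t_1-t_4).$$

We distinguish two integrability conditions.

- **(H2)** For each $x>0$, the function $\psi(a,\xi,\xi+b)$ is integrable over $\|a\|\le x$, $\|b\|\le x$, $\xi\in\mathbb R^d$.
- **(H2′)** As $R\to\infty$, $\int_{\|\xi\|>R}|\psi(a,\xi,\xi+b)|\,d\xi\to0$ uniformly for $a,b$ in some neighbourhood of $k$.

The density of $(U_1-U_2,\dots,U_1-U_{r+1})$ is
$$f_r(z_1,\dots,z_r)=\int f_0(x)\prod_{i=1}^r f_0(x-z_i)\,dx.$$
It is bounded, compactly supported and positive at $0$. It is also continuous, since translation is continuous in $L^1$. Define
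$$N=n^2h^d\lambda^{-d},\qquad d_K=\int K^2,\qquad A_1=\psi(k,0,k),\qquad A_2=\int\psi(k,\xi,\xi+k)\,d\xi,$$
the last whenever the integral exists. By (A6), $N\to\infty$. Finally, let
$$J_n=\iiint K(u)K(v)\,\psi(z)\,f_3(z/\lambda)\,d\xi\,du\,dv,\qquad z=(k-hu,\ \xi,\ \xi+k-hv).$$

**Theorem 3.1:** *Assume (A1)–(A3), (A5), (A6) and (H1), and let $\gamma$ be continuous at $k\ne0$.*

*(a) If (A4) holds and $\gamma$ is twice continuously differentiable near $k$, then, with $\triangle$ the Laplacian,*
$$\mathbb E_+[\breve\gamma_{XY}(k)]=\gamma(k)+h^2\frac{c_K}{2}\triangle\gamma(k)+o(h^2). \tag{2}$$

*(b) Without further assumptions,*
$$\operatorname{Var}_+[\breve\gamma_{XY}(k)]=\frac{d_KA_1}{4f_1(0)}N^{-1}+\frac{J_n}{4f_1(0)^2}\lambda^{-d}+o\big(N^{-1}+(1+|J_n|)\lambda^{-d}\big). \tag{3}$$

*(c) If (H2′) holds, then*
$$\operatorname{Var}_+[\breve\gamma_{XY}(k)]=\frac{d_KA_1}{4f_1(0)}N^{-1}+\frac{f_3(0)A_2}{4f_1(0)^2}\lambda^{-d}+o(N^{-1}+\lambda^{-d}). \tag{4}$$

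Several hypotheses of CPV are not needed: the lower bound on $f_0$, the third derivative of $\gamma$, differentiability of $\psi$, $f_2$ and $f_3$, and their condition (A7) on the marginal fields. They ask that $f_1$ be continuously differentiable near "$0^+$". This implies our (A4), whether it is read in the ordinary sense or one-sidedly on each closed orthant. The Lipschitz form is also used by Li et al. (2007). The remainder in (4) is sharper than that of CPV, which is $o(r_n)$ with $r_n=N^{-1}+\lambda^{-d}+h^4$.

The statement is amended in three places.

*The first constant.* CPV have $2f_1(0)$ where (4) has $4f_1(0)$. In the example of Section 2,
$$\psi(a,\xi,\xi+b)=2\{c(\xi)-c(\xi+b)-c(\xi-a)+c(\xi+b-a)\}^2,$$
so (H1), (H2) and (H2′) hold. There $d_K=1/2$, $f_1(0)=1$, $A_1=8\gamma(k)^2$, $N=\sqrt n$ and $\lambda^{-1}+h^4=o(N^{-1})$. Thus (4) gives $\gamma(k)^2/\sqrt n$ to first order, which contradicts the printed formula. When $N^{-1}=o(\lambda^{-d}+h^4)$ the difference is absorbed by the remainder, and (4) implies the formula as printed.

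*The event $W=0$.* CPV do not assign a value on this event. Inequality (8) below shows that its probability is $O((N^{-1}+n^{-1})^q)$ for every $q$. If the estimator is given any fixed value there, (3) and (4) therefore hold for the unconditional variance. Likewise, (2) holds for the unconditional mean if $N\ge h^{-\alpha}$ for some $\alpha>0$. Under (A6) alone it can fail, as Example 1 in the Appendix shows.

*The integrability condition.* The condition printed in CPV reads "$\le\infty$", and its domain of integration has mismatched dimensions. We take (H2) to be its intended meaning. Example 2 in the Appendix shows that (H2) does not imply (4), even with remainder $o(r_n)$. Condition (H2′) is sufficient, and it holds whenever $|\psi(a,\xi,\xi+b)|$ is dominated by an integrable function of $\xi$ for $a,b$ near $k$.

Part (b) covers the remaining cases. If $A_2$ is finite, then (4) holds with remainder $o(r_n)$ *if and only if*
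$$x_n:=\lambda^{-d}\{J_n-f_3(0)A_2\}=o(r_n). \tag{5}$$
Indeed, by (3) the error in (4) is $x_n/\{4f_1(0)^2\}+o(r_n+|x_n|)$.

For consistency, the original condition (H2) is enough. Conditions (H1) and (H2) for the pairs $(X,X)$ and $(Y,Y)$ correspond to the fourth order case of (A7) in CPV.

**Theorem 3.2:** *Assume (A1)–(A3), and let (H1) and (H2) hold for each of $(X,Y)$, $(X,X)$ and $(Y,Y)$. Let each of the three estimators have its own kernel and bandwidth satisfying (A5) and (A6). If $\gamma_{XY}$, $\gamma_{XX}$ and $\gamma_{YY}$ are continuous at $k$ and $\gamma_{XX}(k)\gamma_{YY}(k)>0$, then*
$$\frac{\breve\gamma_{XY}(k)}{\sqrt{\breve\gamma_{XX}(k)\breve\gamma_{YY}(k)}}\ \xrightarrow{\ \mathcal P\ }\ \rho_{XY}(k):=\frac{\gamma_{XY}(k)}{\sqrt{\gamma_{XX}(k)\gamma_{YY}(k)}}.$$

## 4. Discussion and conclusions

The proof uses the field only through the means and covariances of the products $Z(s,t)$. All higher moments concern the sites, which are independent and enter through a bounded kernel. For this reason no almost sure limit theorem or mixing condition is required.

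The symmetry argument for the bias is what allows the full range of (A6). In that range the expected number of usable pairs, which is of order $N$, may grow arbitrarily slowly. An error bound of order $h/N$ would then not be $o(h^2)$. Symmetry gives the bound $O(h/n+h^2/\lambda)$ for the linear term, whatever the growth of $N$.

The corrected constant also affects bandwidth selection. The rule in Theorem 4.1 of CPV is proportional to the first variance constant raised to the power $1/(d+4)$. For estimator (1) at nonzero lags, that rule should be multiplied by $2^{-1/(d+4)}$. Lags that shrink with $n$ and limit distributions are not treated here.

## Appendix A. Proofs of the results in Section 3

### Proof of Theorem 3.1

Throughout, $n$ is large, $C$ denotes constants independent of $n$, and $0/0=0$. Put
$$p=(h/\lambda)^d=N/n^2,\qquad \varepsilon=N^{-1}+n^{-1},\qquad \mu=\mathbb EW,\qquad Q=W/\mu-1,\qquad \pi_e=w_e/W .$$
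The vector $u_e$ has density $p\,f_1((k-hu)/\lambda)$. Hence $\mu\sim f_1(0)N$, and for every locally bounded measurable $F$,
$$\mu^{-1}\,\mathbb E\sum_e w_eF(u_e)\to\int KF. \tag{6}$$
Since $f_0$ is bounded, $K$ has compact support and $k\ne0$,
$$\mathbb P(w_{ij}>0\mid s_i)\le Cp,\qquad \mathbb P(w_{ij}>0\mid s_j)\le Cp,\qquad w_{ij}w_{ji}=0. \tag{7}$$
Every finite set has a translate in $D$, so (H1) and the Cauchy-Schwarz inequality give $\psi(a,\xi,\xi+b)^2\le\psi(a,0,a)\psi(b,0,b)$. Thus $\psi(a,\xi,\xi+b)$ is bounded when $a$ and $b$ are.

**Step 1: the denominator.** For each even integer $q\ge2$,
$$\mathbb EQ^q\le C_q\,\varepsilon^{q/2}. \tag{8}$$
To see this, expand $(W-\mu)^q$ into products of $q$ factors $w_e-\mathbb Ew_e$. View the $q$ pairs as the edges of a multigraph on the indices. The expectation of a product factorises over the connected components, and it vanishes if some component has only one edge.

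Consider a component with $m\ge2$ edges and $v$ vertices, so that $2\le v\le m+1$. Bound the factors outside a spanning tree by a constant, and integrate out the leaves one at a time using (7). The expectation of the absolute product is at most $Cp^{v-1}$. There are at most $n^v$ ways to label the component, so after division by $\mu^m$ it contributes at most
$$Cn^vp^{v-1}N^{-m}=Cn^{-(v-2)}N^{-(m+1-v)}\le C\varepsilon^{m-1}\le C\varepsilon^{m/2}.$$
Multiplying over components and summing over the finitely many shapes proves (8). In particular, $\mathbb P(W=0)\le\mathbb EQ^q\to0$.

**Step 2: the variance.** Let $\theta=\mathbb E[w_{12}\gamma(s_1-s_2)]/\mathbb Ew_{12}$ and $g_e=\gamma(k-hu_e)-\theta$. Then $\theta\to\gamma(k)$, $\mathbb E[w_eg_e]=0$, and $g_e\to0$ uniformly on $\{w_e>0\}$. Define
$$\zeta_e=\tfrac12Z_e-\theta,\qquad T=\sum_e\pi_e\zeta_e,\qquad S=\mu^{-1}\sum_ew_e\zeta_e .$$
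Thus $T=\breve\gamma_{XY}(k)-\theta$ when $W>0$, and $T=0$ otherwise. Moreover,
$$S=(1+Q)T,\qquad \mathbb ES=0. \tag{9}$$
For $e=(i,j)$ and $e'=(i',j')$, (H1) gives
$$\mathbb E[\zeta_e\zeta_{e'}\mid\text{sites}]=\tfrac14\psi(s_i-s_j,\,s_i-s_{i'},\,s_i-s_{j'})+g_eg_{e'}. \tag{10}$$
This is bounded when $w_ew_{e'}>0$. Since $\pi_e\ge0$ and $\sum_e\pi_e\le1$, the variable $V=\mathbb E[T^2\mid\text{sites}]$ is at most $C$, so $\mathbb EV^2\le C\,\mathbb ET^2$. By (8) and (9),
$$\mathbb E(S-T)^2=\mathbb E[VQ^2]\le(\mathbb EV^2\,\mathbb EQ^4)^{1/2}\le C\varepsilon(\mathbb ET^2)^{1/2}\le C\varepsilon^{1/2}(\mathbb ET^2+\varepsilon).$$
The triangle inequality in $L^2$ now gives $\mathbb ET^2=(1+o(1))\mathbb ES^2+o(\varepsilon)$. Again by (8) and (9),
$$(\mathbb ET)^2=(\mathbb E[QT])^2\le C\varepsilon\,\mathbb ET^2.$$
Since $\mathbb P(W>0)\to1$, we conclude that
$$\operatorname{Var}_+[\breve\gamma_{XY}(k)]=(1+o(1))\,\mathbb ET^2=(1+o(1))\,\mathbb ES^2+o(\varepsilon). \tag{11}$$

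We compute $\mathbb ES^2=\mu^{-2}\sum_{e,e'}\mathbb E[w_ew_{e'}\zeta_e\zeta_{e'}]$ from (10), according to the number of distinct indices in $e$ and $e'$.

- *Two indices.* Reversed pairs contribute nothing, by (7). For $e=e'$, expression (10) tends to $A_1/4$ uniformly on $\{w_e>0\}$. By (6) with $F=K$, the total is $\{d_KA_1+o(1)\}/(4\mu)$.
- *Three indices.* By (7), the total is $O(n^3p^2/N^2)=O(n^{-1})$, which is $o(\lambda^{-d})$.
- *Four indices.* The term $g_eg_{e'}$ contributes $(\mathbb E[w_eg_e])^2=0$. In the other term, substitute $(s_1-s_2,s_1-s_3,s_1-s_4)=(k-hu,\xi,\xi+k-hv)$. Each expectation equals $p^2\lambda^{-d}J_n/4$, so the total is $(1+o(1))\lambda^{-d}J_n/\{4f_1(0)^2\}$.

Together with (11), this proves (b).

Under (H2′), the part of $J_n$ with $\|\xi\|>R$ is uniformly small for large $R$, and bounded convergence applies on $\|\xi\|\le R$. Hence $A_2$ is finite and $J_n\to f_3(0)A_2$, which proves (c).

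**Step 3: the bias.** Let $H$ be the Hessian of $\gamma$ at $k$. Conditioning on the sites and applying Taylor's formula gives
$$\mathbb P(W>0)\,\{\mathbb E_+[\breve\gamma_{XY}(k)]-\gamma(k)\}=-h\,\nabla\gamma(k)^{\top}\,\mathbb E\sum_e\pi_eu_e+\frac{h^2}{2}\,\mathbb E\sum_e\pi_e\,u_e^\top Hu_e+o(h^2).$$
Since $w_e/\mu-\pi_e=Q\pi_e$, replacing $\pi_e$ by $w_e/\mu$ changes the last expectation by $O(\mathbb E|Q|)=o(1)$. By (6), that expectation tends to $c_K\triangle\gamma(k)$. It remains to show that
$$n^2\,\mathbb E[\pi_{12}u_{12}]=o(h). \tag{12}$$

Let $W'$ and $W''$ be the total weights of the pairs within $\{3,\dots,n\}$ and $\{4,\dots,n\}$, respectively. Apply (8) with $q=8$ to the latter $n-3$ sites. Because $N\le n^2$, we have $\varepsilon\le2N^{-1/2}$, and so
$$\mathbb E(1+W'')^{-2}\le4(\mathbb EW'')^{-2}+\mathbb P(W''<\tfrac12\mathbb EW'')\le CN^{-2}+C\varepsilon^4\le CN^{-2}. \tag{13}$$
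We also use the elementary bound
$$\frac{x}{x+y}\le\frac{M\,\mathbb 1\{x>0\}}{1+y}\qquad(0\le x\le M,\ M\ge1,\ y\ge0). \tag{14}$$

Put $\tilde\pi=w_{12}/(w_{12}+W')$. The variable $W'$ is independent of $u_{12}$, and the function $u\mapsto uK(u)/\{K(u)+W'\}$ is odd. Therefore
$$\mathbb E[\tilde\pi u_{12}]=p\,\mathbb E\int\frac{uK(u)}{K(u)+W'}\Big\{f_1\Big(\frac{k-hu}{\lambda}\Big)-f_1\Big(\frac k\lambda\Big)\Big\}\,du=O\Big(\frac{ph}{N\lambda}\Big),$$
by (A4), (13), (14) and $W'\ge W''$.

To compare $\tilde\pi$ with $\pi_{12}$, let $L_j=w_{1j}+w_{j1}+w_{2j}+w_{j2}$. Since $w_{12}w_{21}=0$,
$$0\le\tilde\pi-\pi_{12}=\tilde\pi\sum_{j\ge3}L_j/W.$$
We have $W\ge L_3+W''$, and $W''$ is independent of $(s_1,s_2,s_3)$. Exchangeability, (14), (7) and (13) then give
$$\mathbb E(\tilde\pi-\pi_{12})=(n-2)\,\mathbb E[\tilde\pi L_3/W]\le Cn\,\mathbb P(w_{12}>0,\,L_3>0)\;\mathbb E(1+W'')^{-2}\le Cnp^2N^{-2}.$$
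As $u_{12}$ is bounded on $\{w_{12}>0\}$ and $N=n^2p$, the two estimates yield
$$n^2\,\mathbb E[\pi_{12}u_{12}]=O(h/\lambda+1/n).$$
This is $o(h)$, because $\lambda\to\infty$ and $nh\ge nh^d\to\infty$. Thus (12) holds, and (a) follows. ∎

### Examples in Which the Unamended Statement Fails

These examples are not used in the proofs of the theorems.

**Example 1: an empty window.** Take the setting of Section 2, but with $h=\ell/n$ and $\lambda=n/\ell$, where $\ell=\log\log n$. Then (A6) holds and $p=\ell^2/n^2$. Adding the sites one at a time and using (7) gives
$$\mathbb P(W=0)\ge(1-Cnp)^n\ge e^{-2C\ell^2},$$
so $\mathbb P(W=0)/h^2\to\infty$. If the estimator is set to $0$ on $\{W=0\}$, part (a) shows that its unconditional bias is $-\gamma(k)\mathbb P(W=0)+O(h^2)$. This is not $O(h^2)$.

**Example 2: (H2) does not imply (4).** Let $d=k=1$, $K=\frac12\mathbb 1_{[-1,1]}$, $\lambda=n^{1/2}$ and $h=n^{-1/8}$, with any admissible $f_0$. Then $\lambda h^4=1$ and $r_n=O(\lambda^{-1})$.

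Fix a smooth probability density $\phi$ supported in $[0,1]$. For $m\ge1$ put
$$\delta_m=2^{-m},\quad k_m=1+\delta_m,\quad \phi_m(t)=\delta_m^{1/2}\phi(t/\delta_m),\quad c_m(a)=\int\phi_m(t)\phi_m(t+a)\,dt .$$
Thus $c_m(a)=0$ for $|a|\ge\delta_m$, and $\int c_m=\delta_m^3$. Let the $B_m$ be two-sided Brownian motions. Let the $\sigma_m$ be stationary $\pm1$-valued Markov processes with mean zero and covariance $\exp(-\delta_m^4|t|)$. Take all these processes independent, and define the stationary field
$$X(s)=Y(s)=\sum_m\int\{\phi_m(s-t)+\sigma_m(t)\phi_m(s-t-k_m)\}\,dB_m(t).$$

Given the $\sigma_m$, this field is centred Gaussian with covariance $\sum_m\{2c_m(s-s')+R_m(s,s')\}$, where $R_m$ is symmetric and
$$R_m(s,s')=\int\sigma_m(t)\,\phi_m(s-t-k_m)\,\phi_m(s'-t)\,dt\qquad(s\ge s').$$
The conditional covariance vanishes for $|s-s'|\ge2$. Its $m$th term and the first derivatives of that term are uniformly $O(\delta_m)$, because $\|\phi_m\|_2=O(\delta_m)$ and $\|\phi_m'\|_2=O(1)$. Hence $X$ has moments of all orders, and $\psi$ is bounded and continuously differentiable. Since $\mathbb ER_m=0$, the variogram is constant near $1$.

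Conditioning on the $\sigma_m$ gives $\psi=\psi_0+\sum_{m\ge1}\psi_m$, where $\psi_0$ is the mean of the conditional covariance of the two squared increments and
$$\psi_m=4\operatorname{Cov}\{R_m(t_1,t_2),R_m(t_3,t_4)\}.$$
The function $\psi_0(a,\xi,\xi+b)$ is continuous and vanishes for $|\xi|>|a|+|b|+2$. The variable $R_m(s,s-a)$ integrates $\sigma_m$ against a nonnegative weight of mass $\beta_m(a)=c_m(|a|-k_m)$. Consequently $\psi_m\ge0$ and
$$\int\psi_m(a,\xi,\xi+b)\,d\xi=8\delta_m^{-4}\beta_m(a)\beta_m(b).$$
The integral of the right side over $(a,b)$ is $32\delta_m^2$, which is summable. So (H2) holds.

Because $\beta_m(1)=0$, only $\psi_0$ contributes to $A_2$, which is therefore finite. The contribution of $\psi_0$ to $J_n$ tends to $f_3(0)A_2$. Now choose $m$ with $h/4<\delta_m\le h/2$. Then
$$\int K(u)\beta_m(1-hu)\,du=\frac{\delta_m^3}{2h}\ge\frac{h^2}{128}.$$
Fix a small $\eta>0$. For large $n$, $|\xi|\le\eta\lambda$ and $a,b\in[1-h,1+h]$, the factor $f_3$ in $J_n$ is at least $f_3(0)/2$. On the same set $\psi_m(a,\xi,\xi+b)\ge4e^{-1}\beta_m(a)\beta_m(b)$, since $\delta_m^4\lambda\le1$.

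This $\psi_m$ therefore adds to $J_n$ at least a fixed positive multiple of $\lambda h^4=1$, and the other terms with $m\ge1$ are nonnegative. Hence $\liminf J_n>f_3(0)A_2$, and (5) fails.

### Proof of Theorem 3.2

Consider any one of the three estimators. By (H1),
$$\operatorname{Var}\{Z(s,s-a)-Z(s-t,s-t-a')\}=\psi(a,0,a)+\psi(a',0,a')-2\psi(a,t,t+a').$$
This tends to zero as $(t,a'-a)\to0$, uniformly in $s$ and in bounded $a$. By the Cauchy-Schwarz inequality, $\psi(a,\xi,\xi+b)$ is thus uniformly continuous on each set $\{\|a\|,\|b\|\le x,\ \xi\in\mathbb R^d\}$. By (H2) it is also integrable on each such set. It must therefore tend to zero as $\|\xi\|\to\infty$, uniformly for bounded $a$ and $b$.

Since $f_3$ is bounded and compactly supported,
$$\lambda^{-d}|J_n|\le C\lambda^{-d}\int_{\|\xi\|\le C\lambda}\ \sup_{\|a-k\|,\|b-k\|\le1}|\psi(a,\xi,\xi+b)|\,d\xi\to0 .$$
Step 2 of the preceding proof now gives $\mathbb ET^2\to0$. As $\theta\to\gamma(k)$ and $\mathbb P(W>0)\to1$, each of the three estimators converges in probability to its target. The conclusion follows from the continuity of $(x,y,z)\mapsto x/\sqrt{yz}$ where $yz>0$. ∎
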